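\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Decreasing Minimization on Base-Polyhedra:\\
The Number of Rounds of Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decomposition algorithms for decreasing minimization on a base-polyhedron or an M-convex set use up to linearly many successive rounds of submodular function minimization. We determine how far this number can be reduced when the defining function on $n$ elements is accessed through a minimization oracle, with polynomially many queries in a round. In both the continuous and the discrete case, every randomized algorithm needs $\Omega(n/\log n)$ rounds, even to find the largest component of the solution. This bound is attained by a randomized algorithm if the computation between rounds is unrestricted, and $O(n\log\log n/\log n)$ rounds suffice in randomized strongly polynomial time. More generally, for integer function values bounded by $M$ and $Q$ queries per round, with $Q$ at least a fixed power of $n$ and computation unrestricted, the optimal number of rounds is $\Theta(1+\min\{n,\log M\}/\log Q)$.
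\end{abstract}

{\bf Keywords}: Base-polyhedron, M-convex set, Decreasing minimization, Principal partition, Decomposition algorithm, Oracle lower bound.

\section{Introduction}

A member of a set of vectors is {\bf decreasingly minimal} (dec-min) if the list of its components, sorted from largest to smallest, is lexicographically least. Fujishige \cite{Fuj80} described the dec-min element of a base-polyhedron by the principal partition. Frank and Murota \cite{FMa} described the dec-min elements of an M-convex set, the set of lattice points of an integral base-polyhedron, by the canonical partition. In \cite{FM} they related the two partitions, deduced a proximity theorem, and gave two decomposition algorithms for the discrete case, modelled on those of Fujishige \cite{Fuj05} and Groenevelt \cite{Gro91}.

A decomposition algorithm splits the ground-set by submodular function minimization and then treats the parts recursively. The parts can be handled simultaneously, but on $n$ elements there may be $n-1$ levels of recursion. The Newton--Dinkelbach method likewise takes up to linearly many successive minimizations to find the largest component alone; see \cite{GGJ17}. The linear bound is still the one used in recent work such as \cite{BCCHZ26}.

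Two kinds of improvement are known. Bisection on the component values \cite{Hoc01,JBS13} needs $O(\log(nM))$ levels when the function values are integers of absolute value at most $M$. This is no gain when $M$ is exponentially large. Parametric algorithms \cite{FI03,GGT89,Nag07} find the whole principal partition within the time bound of one minimization, but they depend on the inner workings of a particular minimization algorithm. It is natural to ask what can be achieved when minimization is used only as a subroutine, as it is in \cite{FM}.

The aim of this paper is to answer this question in terms of the number of rounds of calls. With polynomially many calls in each round, we show that $\Omega(n/\log n)$ rounds are necessary, also for randomized algorithms. The bound applies to the continuous and discrete dec-min elements, to their largest component, and to the first member of either partition. The oracle may minimize the sum of the given function and any submodular function chosen by the algorithm, and it returns all minimizers. Evaluations of the function count as calls.

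The closest earlier result is that of Chakrabarty, Graur, Jiang and Sidford \cite{CGJS22}. Improving on \cite{BS20,CCK21}, they proved that submodular function minimization needs $\Omega(n/\log n)$ rounds of polynomially many \emph{evaluations}. In our model their problem takes a single query, and we show that decreasing minimization nevertheless remains as sequential as before. We borrow their idea of nested functions, each visible only on the sets that match a hidden pattern. The additional ingredient is a hidden multiple of the cardinality function at every level, which stops the oracle from passing through more than one level at a time.

We also show that the logarithmic factor can be gained. A randomized algorithm needs only $O(n/\log n)$ rounds of polynomially many calls, whatever the size of the function values. It samples uniformly from a ring family, for which no polynomial method is known. Replacing the ring family by a suitable polytope, we obtain a randomized strongly polynomial algorithm with $O(n\log\log n/\log n)$ rounds. We know of no earlier strongly polynomial algorithm with $o(n)$ rounds.

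Section~\ref{SCmodel} collects known facts and defines the model. The lower bound is proved in Section~\ref{SClower}. Section~\ref{SCsample} is concerned with sampling from ring families, and Section~\ref{SCalg} gives the algorithms and the resulting tight bound.

\paragraph{Notation}
The ground-set $S$ has $n\ge2$ elements. We write $\widetilde x(X)=\sum_{s\in X}x(s)$, and $\chi_X$ for the characteristic vector of $X$. A {\bf ring family} is a non-empty family of sets closed under union and intersection. The symbol $\log$ denotes the binary logarithm.

\section{Decreasing minimization with an oracle}
\label{SCmodel}

\subsection{Review of the continuous and discrete cases}

As in \cite{FM}, we work with supermodular functions, so that the subroutine is a maximization. Let $p:2^S\to\RR$ be supermodular with $p(\emptyset)=0$, and let
\[
B=\{x\in\RR^S:\ \widetilde x(S)=p(S),\ \widetilde x(X)\ge p(X)\ \ (X\subseteq S)\}.
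\]
In Case~$\RR$ we seek the unique dec-min element $m_\RR$ of $B$. In Case~$\ZZ$ the function $p$ is integer-valued and we seek a dec-min element $m_\ZZ$ of $B\cap\ZZ^S$. We use the following results; see \cite[Sections 3 and 4]{FM}.

\begin{theorem}[\cite{Fuj80}]\label{THR}
For each $\lambda\in\RR$, the smallest and the largest maximizer of $p(X)-\lambda|X|$ are $\{s:m_\RR(s)>\lambda\}$ and $\{s:m_\RR(s)\ge\lambda\}$, respectively.
\end{theorem}

The {\bf principal partition} groups the elements of $S$ by their $m_\RR$-values. The largest value is $\lambda_1=\max\{p(X)/|X|:X\ne\emptyset\}$. It is taken on the first member $\hat S_1$ of the partition, the largest maximizer of $p(X)-\lambda_1|X|$. In Case~$\ZZ$, put $\beta_1=\lceil\lambda_1\rceil$. The first member $S_1$ of the {\bf canonical partition} is the smallest maximizer of $p(X)-(\beta_1-1)|X|$.

\begin{theorem}[\cite{FMa,FM}]\label{THZ}
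In Case~$\ZZ$, the dec-min elements are the minimizers of the square-sum over $B\cap\ZZ^S$. Each of them has largest component $\beta_1$ and satisfies $\lfloor m_\RR\rfloor\le m_\ZZ\le\lceil m_\RR\rceil$. The canonical partition groups the elements by their $\lceil m_\RR\rceil$-values.
\end{theorem}

\subsection{Queries and rounds}

A {\bf query} is a supermodular function $g:2^S\to\RR\cup\{-\infty\}$, not identically $-\infty$, chosen by the algorithm. The answer consists of the maximum of $p+g$ and the family of all maximizers. An {\bf elementary query} asks only for the number
\[
\max\{p(X)-\widetilde c(X):\ A\subseteq X\subseteq A'\},
\]
where $c\in\RR^S$ and $A\subseteq A'\subseteq S$. Evaluation of $p$ is the case $A=A'$.

An algorithm has no other access to $p$. In each {\bf round} it submits at most $Q$ queries, which may depend on the answers in earlier rounds and on random choices. Our lower bound allows general queries and unlimited computation. Our algorithms use only elementary queries.

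\begin{example}
One step of the Groenevelt-type algorithm \cite[Section 5.2]{FM} takes three rounds. The first finds $p(S)$, which gives a trial vector $x$. The second finds $\max\{p(Y)+\widetilde x(Z-Y):Y\subseteq Z\}$ for the initial segments $Z$ of an ordering of $S$. The differences of these numbers form a minimal vector $y\ge x$ with $\widetilde y\ge p$. The third finds the largest maximizer of $p-\widetilde y$, along which $S$ is split. All subproblems on one level of the recursion can share their rounds. Thus the algorithm takes $O(n)$ rounds with $Q=O(n)$. If $B$ is the single point $(2n,(2n)^2,\dots,(2n)^n)$, each step splits off one element, and linearly many rounds are used.
\end{example}

The continuous relaxation algorithm of \cite[Section 4.3]{FM} costs only one round.

\begin{proposition}\label{PRround}
In Case~$\ZZ$, if $m_\RR$ is known, a dec-min element $m_\ZZ$ can be found with one round of $n$ elementary queries.
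\end{proposition}
\begin{proof}
Let $l=\lfloor m_\RR\rfloor$ and $u=\lceil m_\RR\rceil$. On the lattice points of $[l,u]$, the square-sum differs by a constant from the linear function with coefficients $\omega(s)=u(s)^2-l(s)^2$. By Theorem~\ref{THZ} it suffices to find an $\omega$-minimal vertex of $B\cap[l,u]$. This is an integral base-polyhedron \cite{Fuj05}, with supermodular function
\[
p'(Z)=\max\{p(X)-\widetilde u(X-Z)+\widetilde l(Z-X):X\subseteq S\}.
\]
The greedy algorithm needs $p'$ on $n$ sets determined by $\omega$, and each value takes one elementary query.
\end{proof}

\section{Lower bound on the number of rounds}
\label{SClower}

\subsection{Construction of the functions}

Let $R\subseteq A\subseteq S$. We say that $X$ {\bf matches} $(A,R)$ if $X\cap A=R$, and define
\begin{equation}\label{pidef}
\pi(X)=|R-X|\,(|X|+1)+|(A-R)\cap X|\,(|S-X|+1).
\end{equation}
Then $\pi(X)=0$ if $X$ matches, and $1\le\pi(X)\le n^2$ otherwise. The following is a variant of the nesting step of \cite{CGJS22}.

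\begin{proposition}\label{PRnest}
Let $f$ be supermodular on $2^S$ with $|f|\le H$. Put $e(X)=f(X)$ if $X$ matches $(A,R)$, and $e(X)=-2H\pi(X)$ otherwise. Then $e$ is supermodular.
\end{proposition}
\begin{proof}
For distinct $s,t\notin X$ write $\Delta e=e(X+s+t)-e(X+s)-e(X+t)+e(X)$. We must show $\Delta e\ge0$. We have $e=f^\circ-2H\pi$, where $f^\circ$ equals $f$ on matching sets and $0$ elsewhere. Expanding \eqref{pidef} as a quadratic polynomial in $\chi_X$ gives $\Delta\pi=-|\{s,t\}\cap A|$.

If $s,t\notin A$, then all or none of the four sets match, so $\Delta e=\Delta f^\circ\ge0$. Otherwise at most two of them match. Then $\Delta f^\circ\ge-2H$, while $-2H\Delta\pi\ge2H$.
\end{proof}

Let $b,\ell$ be positive integers with $b\ell\le n-1$. Partition $S$ into blocks $A_1,\dots,A_\ell$ of size $b$ and a non-empty remainder $A_0$. Put $K=2^b$ and
\[
H_{\ell+1}=n,\qquad U_i=17n^2H_{i+1},\qquad H_i=nKU_i\qquad(i=\ell,\dots,1).
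\]
The $i$-th {\bf secret} is a pair $\sigma_i=(a_i,R_i)$ with $a_i\in\{0,1,\dots,K-1\}$ and $R_i\subseteq A_i$. Let $\pi_i$ be the function \eqref{pidef} for $(A_i,R_i)$. Starting from $f_{\ell+1}=0$, define
\[
f_i(X)=a_iU_i|X|+e_i(X),\qquad
e_i(X)=\begin{cases}f_{i+1}(X)&(X\cap A_i=R_i),\\-2H_{i+1}\pi_i(X)&(\text{otherwise}).\end{cases}
\]
By downward induction and Proposition~\ref{PRnest}, each $f_i$ is supermodular, and
\begin{equation}\label{scales}
|e_i|\le\varepsilon_i:=2n^2H_{i+1}<U_i/8,\qquad |f_i|\le (K-1)U_in+\varepsilon_i\le H_i .
\end{equation}
With $\theta_i=a_1U_1+\dots+a_iU_i$ we have
\begin{equation}\label{explicit}
f_1(X)=\begin{cases}
\theta_d|X|-2H_{d+1}\pi_d(X)&\text{if $d$ is the first index with $X\cap A_d\ne R_d$},\\
\theta_\ell|X|&\text{if there is no such index}.
\end{cases}
\end{equation}
Finally let $p(X)=f_1(X)$ for $X\ne\emptyset$, and $p(\emptyset)=0$. Since $f_1(\emptyset)\le0$, and raising the value at $\emptyset$ preserves supermodularity, $p$ is an integer-valued supermodular function with $|p|\le H_1$.

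\begin{proposition}\label{PRsolution}
For this function, $\lambda_1=\beta_1=\theta_\ell$ and $\hat S_1=S_1=A_0\cup R_1\cup\dots\cup R_\ell$.
\end{proposition}
\begin{proof}
By \eqref{explicit}, $p(X)-\theta_\ell|X|$ is $0$ if $X$ is empty or matches in every block, and is at most $-2n$ otherwise. The largest set matching in every block is $X^*=A_0\cup R_1\cup\dots\cup R_\ell\ne\emptyset$. This gives $\lambda_1$, $\beta_1$ and $\hat S_1$. After adding $|X|$, the set $X^*$ is the only maximizer, which gives $S_1$.
\end{proof}

\subsection{Information in a single query}

The random number $a_i$ singles out at most one relevant set before the pattern $R_i$ has any effect, and this set is unlikely to match $R_i$. The argument is in the spirit of the isolation lemma \cite{MVV87}. Owing to supermodularity, one random weight common to all elements is enough.

\begin{proposition}\label{PRquery}
Fix $i\le\ell$, the secrets $\sigma_1,\dots,\sigma_{i-1}$, and a query $g$. For all but a fraction at most $(n^2+1)/K$ of the choices of $\sigma_i$, the answer to $g$ is the same for all $\sigma_{i+1},\dots,\sigma_\ell$.
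\end{proposition}
\begin{proof}
Let $\cI$ be the ring family consisting of $\emptyset$ and the sets that match in the blocks $1,\dots,i-1$. Outside $\cI$, the values of $p$ are determined by the fixed secrets. Define
\[
F(X)=\begin{cases}g(X)+\theta_i|X|&(X\in\cI),\\ g(X)+p(X)&(X\notin\cI).\end{cases}
\]
This function depends on $a_i$, but not on $R_i$ or on later secrets. It is supermodular on $\cI$. Put $\varepsilon=\varepsilon_i$, and call $X$ \emph{$\gamma$-optimal} if $F(X)\ge\max F-\gamma$. By \eqref{scales}, $F$ differs from $p+g$ by at most $\varepsilon$ wherever $g$ is finite. Hence every maximizer of $p+g$ is $2\varepsilon$-optimal.

Let $j(X)=|X|$ for $X\in\cI$ and $j(X)=0$ otherwise. Call $a_i$ \emph{bad} if there are two $4\varepsilon$-optimal sets with different values of $j(X)$. The maximum of $F$ over the sets with $j(X)=j$ has the form $c_j+ja_iU_i$, where $c_j\in\RR\cup\{-\infty\}$ does not depend on $a_i$. If $a_i$ is bad, then for some $j<j'$ the numbers $c_j,c_{j'}$ are finite and
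\[
|c_{j'}-c_j+(j'-j)a_iU_i|\le4\varepsilon .
\]
As $U_i>8\varepsilon$, each pair $j<j'$ admits at most one such integer $a_i$. So at most $\binom{n+1}{2}\le n^2$ values are bad.

Suppose that $a_i$ is not bad. If distinct $X,Y\in\cI$ were $2\varepsilon$-optimal, then by supermodularity $X\cap Y$ and $X\cup Y$ would be $4\varepsilon$-optimal members of $\cI$ of different sizes. Thus $\cI$ has at most one $2\varepsilon$-optimal member $X^\circ$, and it does not depend on $R_i$. If $X^\circ$ exists, exclude the one choice $R_i=X^\circ\cap A_i$ out of $K$. For the other choices, $p(X^\circ)$ is determined by $\sigma_1,\dots,\sigma_i$, by \eqref{explicit}.

Whatever the later secrets are, each maximizer of $p+g$ lies outside $\cI$ or equals $X^\circ$. On these sets $p+g$ does not depend on the later secrets, and hence neither does the answer.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{THlower}
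Let $Q,M\ge1$, and suppose that
\[
\ell:=\left\lfloor\frac{\min\{n-1,\ \frac13\log M\}}{\lceil\log(4n^3Q)\rceil}\right\rfloor\ \ge 1 .
\]
There is a distribution on integer-valued supermodular functions with $|p|\le M$ for which the following holds. For each of the objects
\[
m_\RR,\quad m_\ZZ,\quad \lambda_1,\quad \beta_1,\quad \hat S_1,\quad S_1,
\]
a randomized algorithm with fewer than $\ell$ rounds of at most $Q$ queries finds it with probability at most $1/4$.
\end{theorem}
\begin{proof}
Use the construction with $b=\lceil\log(4n^3Q)\rceil$, and choose the secrets independently and uniformly. Since $K\ge4n^3$, we have $17n^4\le K^2$, and so
\[
|p|\le H_1=n(17n^3K)^\ell\le K^{3\ell}\le M .
\]
By fixing the random choices of the algorithm we may assume that it is deterministic. We may also assume that it has exactly $\ell-1$ rounds.

Call $(\sigma_1,\dots,\sigma_i)$ \emph{quiet} if it determines all answers of the first $i$ rounds. The empty sequence is quiet. If $(\sigma_1,\dots,\sigma_{i-1})$ is quiet, it determines the queries of round $i$. By Proposition~\ref{PRquery}, $(\sigma_1,\dots,\sigma_i)$ is then quiet except with probability at most $Q(n^2+1)/K$.

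If $(\sigma_1,\dots,\sigma_{\ell-1})$ is quiet, the output does not depend on $\sigma_\ell$. By Proposition~\ref{PRsolution}, the $K$ choices of $a_\ell$ give different values of $\lambda_1=\beta_1$, which is the largest component of $m_\RR$ and of every $m_\ZZ$. The $K$ choices of $R_\ell$ give different sets $\hat S_1=S_1$. The probability of success is therefore at most
\[
\frac{(\ell-1)Q(n^2+1)+1}{K}\le\frac{n^3Q}{K}\le\frac14 . \qedhere
\]
\end{proof}

In particular, for polynomial $Q$ we need $\Omega(n/\log n)$ rounds already when $|p|\le 8^n$.

\begin{remark}
The possible values of $\lambda_1$ in the last step are at least $U_\ell=17n^3$ apart. Hence the same bound holds for finding any vector within $\ell_\infty$-distance $1$ of a dec-min element. This covers every admissible input of the continuous relaxation algorithm of \cite{FM}.
\end{remark}

\begin{remark}
Theorem~\ref{THlower} concerns rounds and not running time. A long adaptive sequence of evaluations is charged as many rounds. Some restriction on evaluations is unavoidable, since polynomially many adaptive evaluations simulate an elementary query. Note also that $p$ occurs once in a query. Maximization of a function that couples several copies of $p$ is outside the model.
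\end{remark}

\section{Sampling from a ring family}
\label{SCsample}

Our algorithms keep a ring family of candidates, and must guess a member of an unknown subfamily that is not much smaller. This section treats that problem without reference to $p$.

\subsection{Review of ring families}

Let $E$ have $N\ge2$ elements, and put $\bar E=E\cup\{\bot,\top\}$. We regard $\bot$ as belonging to every subset of $E$, and $\top$ as belonging to none. A non-empty family $\cF\subseteq2^E$ defines a preorder on $\bar E$: we write $u\preceq v$ if every member of $\cF$ containing $v$ contains $u$. Thus $\bot\preceq u\preceq\top$ for all $u$, and $\top\not\preceq\bot$. A set $X\subseteq E$ is {\bf closed} if $u\preceq v$ and $v\in X$ imply $u\in X$, for all $u,v\in\bar E$.

The next fact is standard. Arguments of this kind are used in \cite{GGJ17,IFF01}.

\begin{proposition}\label{PRring}
The ring family generated by $\cF$ consists of the closed sets. If $\delta$ is a non-negative submodular function on $2^E$ with $\delta\le\eta$ on $\cF$, then $\delta\le N^2\eta$ on this ring family.
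\end{proposition}
\begin{proof}
The closed sets form a ring family containing $\cF$. Let $X$ be closed. For $v\in X\cup\{\bot\}$ and $u\in(E-X)\cup\{\top\}$ we have $u\not\preceq v$, so some $F_{uv}\in\cF$ contains $v$ and not $u$. Then $X=\bigcup_v\bigcap_uF_{uv}$. This expression has $(|X|+1)(N-|X|+1)\le N^2$ terms. It remains to note that $\delta(Y\cap Z)$ and $\delta(Y\cup Z)$ are both at most $\delta(Y)+\delta(Z)$.
\end{proof}

Ring families are stored as preorders. The preorder of a direct product, or of a non-empty intersection, is obtained by transitive closure.

Let $k$ be a positive integer. A {\bf $k$-sampling rule of range $\Lambda$} assigns to each ring family $\cR$ on $E$ a number $\Phi(\cR)\in[0,\Lambda]$ and a random list of at most $N+1$ members of $\cR$. We require that, for ring families $\cR'\subseteq\cR$,
\begin{itemize}
\item[(S1)] $\Phi(\cR')\le\Phi(\cR)$;
\item[(S2)] if $\Phi(\cR')\ge\Phi(\cR)-k$, then the list for $\cR$ contains a member of $\cR'$ with probability at least $2^{-k-2}$.
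\end{itemize}

\begin{example}\label{EXuniform}
Take $\Phi(\cR)=\log|\cR|$ and one uniformly random member of $\cR$. This is a $k$-sampling rule of range $N$ for every $k$. No polynomial implementation is known, since approximate counting of closed sets is as hard as approximate counting of stable sets in bipartite graphs \cite{DGGJ04}.
\end{example}

\subsection{A sampling rule using a polytope}

Measuring progress by the volume of a convex body from which one samples is a familiar device \cite{BV04}. The logarithm of the volume of the order polytope \cite{Sta86}, however, has a range of order $N\log N$, which would cancel the gain we seek. We therefore relax each order constraint by one unit.

Put $\tau=2k$, and extend every $y\in\RR^E$ by $y(\bot)=0$ and $y(\top)=\tau$. For a ring family $\cR$ with preorder $\preceq$, let $P(\cR)$ be the set of $y\in\RR^E$ such that
\begin{equation}\label{Pdef}
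\begin{aligned}
0\le y(u)&\le y(v)+1&&(u\in E,\ v\in\bar E,\ u\preceq v),\\
y(u)&\ge\tau&&(u\in E,\ \top\preceq u).
\end{aligned}
\end{equation}
This polytope lies in $[0,\tau+1]^E$, and it contains the unit cube $\tau\chi_{E-X}+[0,1]^E$ for each $X\in\cR$. Moreover, $\cR'\subseteq\cR$ implies $P(\cR')\subseteq P(\cR)$. Define the {\bf envelope} and the {\bf level sets} of $y$ by
\[
\hat y(u)=\min\{y(v):v\in\bar E,\ u\preceq v\},\qquad
X_\xi(y)=\{u\in E:\hat y(u)\le\xi\}\quad(0\le\xi<\tau).
\]
For $y\in P(\cR)$ the envelope is order-preserving, with $\hat y(u)=0$ if $u\preceq\bot$ and $\hat y(u)=\tau$ if $\top\preceq u$. Hence the level sets belong to $\cR$. There are at most $N+1$ of them.

\begin{proposition}\label{PRvolume}
Let $\cR'\subseteq\cR$ be ring families with $\vol P(\cR')\ge2^{-k}\vol P(\cR)$, and let $y$ be uniform in $P(\cR)$. With probability at least $2^{-k-1}$, one of the level sets of $y$, formed with respect to $\cR$, belongs to $\cR'$.
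\end{proposition}
\begin{proof}
Write $P=P(\cR)$, and mark the objects belonging to $\cR'$ by primes. Note that $\hat y'\le\hat y$. We disregard the null set of vectors $y$ with two equal values on $\bar E$. Call $u\in E$ \emph{active} for $\cR$ if $y(u)=\hat y(u)$, and similarly for $\cR'$. Let $D(y)$ be the set of elements active for $\cR$ but not for $\cR'$. We will show
\begin{align}
\int_{P'}2^{|D(y)|}\,dy&\le\vol P,\label{claim1}\\
\int_{P'}\sum_{u\in E}\bigl(\hat y(u)-\hat y'(u)\bigr)\,dy&\le\int_{P'}|D(y)|\,dy.\label{claim2}
\end{align}

To prove \eqref{claim1}, let $y\in P'$, $J\subseteq D(y)$, and $z=y+\chi_J$. Then $z\in P$. Indeed, if $u\in J$ and $u\preceq v$, then $z(u)=y(u)+1\le y(v)+1\le z(v)+1$, and the other inequalities in \eqref{Pdef} are inherited from $y$.

The minimum defining $\hat y'(u)$ is attained at $\bot$, at $\top$, or at an element active for $\cR'$. None of these is in $J$, so $\hat z'=\hat y'$. Since $y\le\hat y'+1$ on $E$ and $y>\hat y'$ on $J$, we get
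\[
J=\{u\in E:\ z(u)>\hat z'(u)+1\}.
\]
Thus $z$ determines $J$. The sets $\{y\in P':J\subseteq D(y)\}+\chi_J$, for $J\subseteq E$, are therefore disjoint subsets of $P$. Adding their volumes gives \eqref{claim1}.

To prove \eqref{claim2}, fix $u\in E$, and fix all coordinates other than $y(u)$ so that the corresponding section of $P'$ is non-empty. Put
\[
a=\min\{y(v):u\preceq v,\ v\ne u\},\qquad a'=\min\{y(v):u\preceq'v,\ v\ne u\},
\]
and $r=\min\{1,a-a'\}\ge0$. The section is an interval bounded above by $a'+1$, and we claim that it contains $[a',a'+1]$. Let $v$ attain $a'$. If $w\in E-u$ and $w\preceq'u$, then $w\preceq'v$, so $y(w)\le a'+1$. Also $a'\ge0$, and if $\top\preceq'u$, then $\top\preceq'v$ and $a'\ge\tau$. So $a'$ satisfies all lower bounds on $y(u)$, which proves the claim.

The difference $\hat y(u)-\hat y'(u)=\min\{y(u),a\}-\min\{y(u),a'\}$ vanishes for $y(u)\le a'$ and is at most $r$ on $[a',a'+1]$. Its integral over the section is thus at most $r$. On the other hand, $u\in D(y)$ exactly when $a'<y(u)<a$, and this part of the section has length $r$. Integrating over the other coordinates and summing over $u$ gives \eqref{claim2}.

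Now let $y$ be uniform in $P'$. By \eqref{claim1} and Jensen's inequality, the expectation of $|D(y)|$ is at most $k$. By \eqref{claim2} and Markov's inequality, with probability at least $1/2$ the intervals $[\hat y'(u),\hat y(u))$ have total length less than $2k=\tau$. In that event some $\xi\in[0,\tau)$ lies in none of them, and $X_\xi(y)=X'_\xi(y)\in\cR'$. Finally, a uniform point of $P$ lies in $P'$ with probability at least $2^{-k}$.
\end{proof}

We use the following result on random walks \cite{DFK91,KLS97}. Suppose that a polytope is given by rational inequalities, together with a unit cube inside it and a cube of side $L$ containing it. Then one can sample from it, within total variation distance $\epsilon$ of the uniform distribution, in time polynomial in the input size, $L$ and $1/\epsilon$.

\begin{theorem}\label{THsample}
There is a $k$-sampling rule of range $N\log(2k+1)$ whose list can be generated in time polynomial in $N$ and $2^k$.
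\end{theorem}
\begin{proof}
Let $\Phi(\cR)=\log\vol P(\cR)$. The range and (S1) follow from the observations after \eqref{Pdef}. Sample $y$ from $P(\cR)$ with $\epsilon=2^{-k-2}$ and list its level sets. Proposition~\ref{PRvolume} gives (S2). The list depends only on the relative order of the values of $y$ on $\bar E$, so polynomial precision is enough.
\end{proof}

\section{Algorithms with a sublinear number of rounds}
\label{SCalg}

\subsection{Locating one component}

The components of $m_\RR$ are computed independently of one another, in shared rounds. Fix $s\in S$ and let $\mu=m_\RR(s)$. Let $\cS^+$ and $\cS^-$ be the families of subsets of $S$ that contain $s$ and avoid $s$, respectively. Put
\[
h^\pm(\lambda)=\max\{p(X)-\lambda|X|:X\in\cS^\pm\},\qquad\psi(\lambda)=h^+(\lambda)-h^-(\lambda).
\]
A value of $\psi$ takes two elementary queries.

\begin{proposition}\label{PRpsi}
The number $\psi(\lambda)$ has the sign of $\mu-\lambda$, and $|\mu-\lambda|\le|\psi(\lambda)|\le n|\mu-\lambda|$.
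\end{proposition}
\begin{proof}
By Theorem~\ref{THR}, $p(X)-\mu|X|$ has maximizers $C^+\in\cS^+$ and $C^-\in\cS^-$. Hence $\psi(\mu)=0$. The slopes of $h^\pm$ lie in $[-n,0]$, which gives the upper bound.

If $\lambda<\mu$, let $Y$ attain $h^-(\lambda)$. Then
\[
p(Y\cup C^+)-p(Y)\ge p(C^+)-p(Y\cap C^+)\ge\mu|C^+-Y|,
\]
so $\psi(\lambda)\ge(\mu-\lambda)|C^+-Y|\ge\mu-\lambda$. If $\lambda>\mu$, let $X$ attain $h^+(\lambda)$. Then
\[
p(X)-p(X\cap C^-)\le p(X\cup C^-)-p(C^-)\le\mu|X-C^-|,
\]
so $\psi(\lambda)\le(\mu-\lambda)|X-C^-|\le\mu-\lambda$.
\end{proof}

For $X\in\cS^\pm$ let $\delta_\lambda(X)=h^\pm(\lambda)-p(X)+\lambda|X|$, and write $\delta=\delta_\mu$. Since $h^+(\mu)=h^-(\mu)$, the function $\delta$ is non-negative and submodular on all of $2^S$. The bounds on the slopes of $h^\pm$ give
\begin{equation}\label{lipschitz}
|\delta_\lambda(X)-\delta(X)|\le n|\lambda-\mu| .
\end{equation}

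We identify a pair $(X,Y)\in\cS^+\times\cS^-$ with a subset of two disjoint copies of $S$. Fix a $k$-sampling rule of range $\Lambda$ on this set of $N=2n$ elements. The algorithm starts with $\cR=\cS^+\times\cS^-$ and repeats the following phase. It never needs to compute $\Phi$.

\medskip
\noindent{\bf One phase of the sampling algorithm for $m_\RR(s)$}
\begin{itemize}
\item[1:] Draw $\lceil2^{k+2}\ln(4n^3)\rceil$ independent lists for $\cR$. For each listed pair $(X,Y)$ compute
\[
\rho(X,Y)=\frac{p(X\cup Y)-p(X\cap Y)}{|X\cup Y|-|X\cap Y|}.
\]
\item[2:] Among these numbers choose $\rho$ with the least value $w=|\psi(\rho)|$. If $w=0$, output $\rho$ and stop.
\item[3:] Put $\epsilon=w/(8n^4)$. Starting from $[\rho-w,\rho+w]$, divide the interval into $2n$ equal parts and keep one containing $\mu$, using the signs of $\psi$. After four such steps, take an endpoint $\lambda$; then $|\lambda-\mu|\le\epsilon$.
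\item[4:] Find the ring families $\cR^\pm$ generated by $\{X\in\cS^\pm:\delta_\lambda(X)\le n\epsilon\}$. Replace $\cR$ by $\cR\cap(\cR^+\times\cR^-)$.
\end{itemize}

The denominator in Step~1 is positive because $s\in X-Y$. Proposition~\ref{PRpsi} justifies Step~3, and shows that an output always equals $\mu$.

In Step~4, the relation $u\preceq v$ fails exactly when the maximum of $p(X)-\lambda|X|$ over the sets $X\in\cS^\pm$ with $v\in X$ and $u\notin X$ is at least $h^\pm(\lambda)-n\epsilon$. So this step takes one round of $O(n^2)$ elementary queries. A phase thus consists of seven rounds, each of $O(2^kn^2)$ elementary queries.

\begin{proposition}\label{PRphase}
Whatever happened in earlier phases, with probability at least $1-1/(4n^3)$ a phase either stops or decreases $\Phi(\cR)$ by more than $k$.
\end{proposition}
\begin{proof}
For $\eta\ge0$ let $\cG^\pm(\eta)$ be the ring family generated by $\{X\in\cS^\pm:\delta(X)\le\eta\}$, and put $\cG(\eta)=\cG^+(\eta)\times\cG^-(\eta)$. By \eqref{lipschitz}, in Step~4 we have
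\begin{equation}\label{sandwich}
\cG(0)\subseteq\cR^+\times\cR^-\subseteq\cG(2n\epsilon).
\end{equation}
In particular, $\cR$ always contains the non-empty family $\cG(0)$.

At the start of the phase, let $\eta\ge0$ be the least number with
\[
\Phi(\cR\cap\cG(\eta))\ge\Phi(\cR)-k .
\]
It exists because $\cG(\eta)$ is a right-continuous step function of $\eta$ and contains $\cR$ for large $\eta$. It does not depend on the lists about to be drawn. By (S2), with probability at least $1-1/(4n^3)$ some listed pair $(X,Y)$ lies in $\cG(\eta)$. Assume this.

By Proposition~\ref{PRring}, both $\delta(X)$ and $\delta(Y)$ are at most $n^2\eta$. Hence
\[
|\rho(X,Y)-\mu|=\frac{|\delta(X\cap Y)-\delta(X\cup Y)|}{|X\cup Y|-|X\cap Y|}\le\delta(X)+\delta(Y)\le2n^2\eta ,
\]
and Proposition~\ref{PRpsi} gives $w\le2n^3\eta$. If the algorithm does not stop, then $\eta>0$ and $2n\epsilon\le\eta/2$. By \eqref{sandwich} the new family is contained in $\cR\cap\cG(\eta/2)$. By (S1) and the minimality of $\eta$, its $\Phi$-value is less than $\Phi(\cR)-k$.
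\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{THupper}
For every positive integer $k$ there are randomized algorithms that compute $m_\RR$, and in Case~$\ZZ$ also a dec-min element $m_\ZZ$, with $O(2^kn^3)$ elementary queries per round. They never give a wrong answer. With probability at least $1-1/n$ they finish within
\begin{itemize}
\item[\rm(1)] $O(1+n/k)$ rounds, if the computation between rounds is unrestricted;
\item[\rm(2)] $O(1+n\log(2k+1)/k)$ rounds, with a number of arithmetic operations polynomial in $n$ and $2^k$.
\end{itemize}
For $k=\lceil\log n\rceil$ these bounds are $O(n/\log n)$ and $O(n\log\log n/\log n)$, with $O(n^4)$ queries per round, and the second algorithm is strongly polynomial.
\end{theorem}
\begin{proof}
Use Example~\ref{EXuniform} for (1), where $\Lambda=2n$, and Theorem~\ref{THsample} for (2), where $\Lambda=2n\log(2k+1)$. Run the algorithm for all $s\in S$ simultaneously.

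Let $t=\lfloor\Lambda/k\rfloor+1$, which is at most $4n$ in both cases. With probability at least $1-nt/(4n^3)\ge1-1/n$, the event of Proposition~\ref{PRphase} occurs for every $s$ in each of the first $t$ phases that is executed. Since $\Phi$ cannot decrease by more than $\Lambda$, every run then stops within $t$ phases. Proposition~\ref{PRround} gives $m_\ZZ$ in one more round.

Only a preorder is passed from one phase to the next, and the sampling does not involve the values of $p$. Within a phase, each other number is obtained from oracle answers and polynomially bounded integers by a bounded number of operations. So the sizes of the numbers stay polynomial for rational $p$.
\end{proof}

By Theorems \ref{THR} and \ref{THZ}, the principal and canonical partitions are read off from $m_\RR$ without further queries. Combining the two bounds, we obtain the optimal number of rounds.

\begin{theorem}\label{THtight}
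There is an absolute constant $c$ such that the following holds for $n\ge2$, $M\ge1$ and $Q\ge n^c$. Consider randomized algorithms with at most $Q$ queries per round and unrestricted computation, which find a dec-min element with probability at least $1/2$ for every integer-valued supermodular $p$ with $|p|\le M$. In both Case~$\RR$ and Case~$\ZZ$, and for general as well as elementary queries, the least possible number of rounds is
\[
\Theta\left(1+\frac{\min\{n,\ \log M\}}{\log Q}\right).
\]
\end{theorem}
\begin{proof}
At least one round is needed, since $p(S)$ may be $-1$, $0$ or $1$. The rest of the lower bound follows from Theorem~\ref{THlower}, because $\log(4n^3Q)=O(\log Q)$.

For large enough $c$, Theorem~\ref{THupper}(1) with $k=\lfloor\frac12\log Q\rfloor$ uses at most $Q$ queries per round and gives $O(1+n/\log Q)$ rounds.

The bound in terms of $M$ comes from the usual search on values. By Theorem~\ref{THR}, each $m_\RR(s)$ is a fraction in $[-2M,2M]$ with denominator at most $n$. It is therefore determined by an interval of length less than $1/n^2$ containing it. Using the signs of $\psi$, one round shortens the intervals for all $s$ by a factor $\lfloor\sqrt Q\rfloor$. Hence $O(1+\log M/\log Q)$ rounds suffice for $m_\RR$, and one more for $m_\ZZ$.
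\end{proof}

\begin{remark}
For strongly polynomial algorithms a factor $\log\log n$ remains between Theorems \ref{THlower} and \ref{THupper}(2). It would disappear if there were a $k$-sampling rule of range $O(N)$ running in time polynomial in $N$ and $2^k$. We do not know whether such a rule exists.
\end{remark}

\end{document}
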